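\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Bounding the $p$-Value of a Community\\ without Counting Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A set of nodes is a statistically significant community if random graphs with the same degrees rarely place as many edges inside it. He, Liang, Chen, Zhao and Liu bounded this probability under the configuration model by an expression in three binomial coefficients. The known derivation counts three families of pairings and then simplifies a quotient of factorials. We present a proof that needs neither step. The edges are held fixed as numbered slots, the half-edges are shuffled into them, and a union bound over sets of slots gives the formula in its final form, together with its equality cases. The proof covers labeled and unlabeled half-edges. A five-node example shows that the bound does not extend to the uniform distribution on distinct multigraphs.
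\end{abstract}

\begin{IEEEkeywords}
Community detection, configuration model, $p$-value, union bound.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{any} biological, social and technological networks contain communities, that is, groups of nodes that are densely linked to each other \cite{fortunato}. Dense groups also arise by chance. It is therefore useful to attach a $p$-value to each candidate community, and the usual null model for this purpose is the configuration model \cite{bollobas}, which rewires the network while keeping every degree.

Consider a graph with $m$ edges and a node set $S$ with total degree $D_s$ and $E_{in}$ internal edges. The main result of He, Liang, Chen, Zhao and Liu \cite[Equations (4) and (7)]{he} is
\begin{equation}\label{main}
 pvalue(S)\le \binom{m}{E_{in}}\,
 \frac{\binom{D_s}{2E_{in}}}{\binom{2m}{2E_{in}}},
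\end{equation}
with equality when $D_s=2E_{in}$. Their DSC algorithm detects communities by locally minimizing the right-hand side.

However, two of the three binomial coefficients in (\ref{main}) play no role in its derivation. They emerge only at the end, when factorials are canceled and regrouped. Here we prove the formula by reading it as it stands: the first factor chooses $E_{in}$ edges, and the second is the probability that all their ends lie in $S$.

This paper contributes the following.
\begin{itemize}
 \item We prove (\ref{main}) and its tightness, for every graph and every node set, with no enumeration of graphs or pairings and no algebraic manipulation. The same argument identifies all cases of equality.
 \item We cover with one proof the two formulations that are treated separately in \cite{he}. For the formulation with ``distinct random graphs'', we show that the graphs must carry their configuration-model weights. With equal weights the bound is false.
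 \item We reprove the convergence of the DSC local search, with a quadratic bound on the number of moves.
\end{itemize}

Section 2 reviews earlier work, and Section 3 contains the proofs. Section 4 gives numerical examples, followed by a conclusion in Section 5.

\section{Related Work}

\subsection{Significance of a Single Community}

Tests for one community are either sampling methods \cite{kojaku} or analytical methods. Among the latter, OSLOM \cite{oslom} and ESSC \cite{essc} examine individual nodes, whereas \cite{he} and the binomial scores of \cite{madani} examine the number of internal edges. We are concerned with this last statistic.

\subsection{Internal Edges under the Configuration Model}

Earlier calculations fall into two categories, according to the objects that they count.

\subsubsection{Methods that count pairings}

The shortest earlier proof of (\ref{main}) that we know is the one in \cite[Section 3.4]{he}. Write $k=E_{in}$. One chooses $2k$ half-edges of $S$, pairs them, pairs the remaining half-edges, and divides by the number of all pairings. After establishing that $2n$ objects have $(2n)!/(n!\,2^n)$ pairings, one obtains the bound
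\begin{equation}\label{old}
 \binom{D_s}{2k}\,\frac{(2k)!}{k!\,2^k}\,
 \frac{(2m-2k)!}{(m-k)!\,2^{m-k}}\,\frac{m!\,2^m}{(2m)!},
\end{equation}
which is then rearranged into (\ref{main}). This argument is standard in random graph theory; see Johansson \cite[Section 8.2]{johansson} and Klippel \cite[proof of Lemma 4.2]{klippel}. Gao and Ohapkin \cite{gao} state a related bound for the edges between two sets. Our proof also uses a union bound, but over a different family of events. This removes the pairing formula, its three applications in (\ref{old}), and the rearrangement.

\subsubsection{Methods that count sequences}

Radicchi, Lancichinetti and Ramasco \cite{radicchi} describe the model by a random sequence of node labels whose entries are joined two at a time. By multinomial enumeration they obtain the exact distribution of the number of internal edges, which also occurs in Levene's matching problem in genetics \cite{levene}. This expresses the $p$-value as a sum, and a further estimate is needed to reach (\ref{main}). They also point out that uniform sequences do not give uniform multigraphs, a distinction studied in depth by Fosdick et al.\ \cite{fosdick}.

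We borrow the sequence description from \cite{radicchi,he}. The other ingredient, that ``at least $k$ of $m$ events occur'' is a union of $\binom mk$ intersections, is classical. Our contribution is to obtain (\ref{main}) directly from these two ideas. We have not seen this derivation in print, although an argument so elementary may be folklore.

\section{Methods}

\subsection{Problem statement}

Let $G(V,E)$ be an undirected graph with $m=|E|$ edges and degrees $d_i$. Fix $S\subseteq V$. Let $E_{in}$ and $E_{out}$ be the numbers of edges with two ends and with exactly one end in $S$, so that
\[
 D_s=\sum_{i\in S}d_i=2E_{in}+E_{out}.
\]
Give each node $i$ a set of $d_i$ half-edges. The configuration model pairs the $2m$ half-edges uniformly at random, allowing loops and multiple edges. If $X$ is the number of pairs with both half-edges in $S$, then
\[
 pvalue(S)=\Pr(X\ge E_{in}).
\]
As usual, $\binom ab=0$ when $b>a$.

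\subsection{The configuration model}

Prepare $m$ numbered \emph{slots} with two positions each, and place the half-edges in these positions in a uniformly random order. Each slot becomes an edge. The resulting pairing is uniform, because renaming the half-edges preserves the distribution of the order and can turn any pairing into any other.

Call a slot \emph{internal} if both of its half-edges belong to $S$. Then $X$ is the number of internal slots.

The derivation in \cite{he} starts from this same procedure and divides out the order of the slots. We keep the order, since it allows us to name a set of edges before knowing their ends.

\subsection{The $p$-value with labeled half-edges}

\begin{theorem}\label{bound}
For every integer $k$ with $0\le k\le m$,
\[
 \Pr(X\ge k)\le\binom mk\,\frac{\binom{D_s}{2k}}{\binom{2m}{2k}},
\]
and equality holds if $D_s\le 2k+1$.
\end{theorem}

\begin{proof}
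Any $k$ fixed slots receive a uniformly random $2k$-subset of the $2m$ half-edges, so they are all internal with probability $\binom{D_s}{2k}/\binom{2m}{2k}$. The event $X\ge k$ is the union of these $\binom mk$ events, which gives the inequality. Two of the events can occur together only if $S$ has at least $2k+2$ half-edges, so the union is disjoint when $D_s\le 2k+1$.
\end{proof}

Setting $k=E_{in}$ gives (\ref{main}) and its tightness for $D_s=2E_{in}$. This completes the proof of the main result.

The remaining equality cases are also visible. For $k=0$ both sides are $1$. For $k\ge1$ and $D_s\ge2k+2$, some order makes $k+1$ slots internal. Then two of the events overlap with positive probability, and the inequality is strict. Hence (\ref{main}) is an equality \emph{if and only if $E_{in}=0$ or $E_{out}\le1$}.

\subsection{The $p$-value with unlabeled half-edges}

\subsubsection{The bound is unchanged}

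A second and longer derivation in \cite[Section 3.3]{he} treats the half-edges of a node as indistinguishable and sums over the possible internal degree sequences. No second derivation is needed here. Replace every half-edge by the name of its node. Each sequence of names comes from the same number $\prod_i d_i!$ of orders, so the sequences are equally likely, and the replacement does not change $X$. Thus Theorem~\ref{bound} holds verbatim for unlabeled half-edges.

\subsubsection{Distinct graphs are not equally likely}

In \cite[Equation (1)]{he}, the denominator of the $p$-value is
\[
 T=\frac{(2m)!}{m!\,2^m\prod_i d_i!},
\]
and it is described as the number of distinct random graphs. In fact $T$ is the number of sequences of names divided by $m!\,2^m$. It therefore counts each multigraph $H$ with the weight
\[
 w(H)=\frac{\text{number of sequences that produce }H}{m!\,2^m}.
\]
The ratio $w(H)/T$ is the probability of $H$ in the configuration model. With these weights, the bound in \cite[Equation (4)]{he} is exactly the one just proved.

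If every distinct multigraph is instead counted once, the bound fails. Let $G$ have the three edges $ab$, $cv$, $dv$, and let $S=\{a,b\}$. Then $m=3$, $E_{in}=1$ and $D_s=2$, so the right-hand side of (\ref{main}) is $1/5$. The multigraphs with these degrees are of two kinds:
\begin{itemize}
 \item $v$ has a loop and the four leaves are paired (3 graphs);
 \item $v$ is joined to two leaves and the other two leaves are joined to each other (6 graphs).
\end{itemize}
Exactly one graph of each kind contains $ab$. The unweighted proportion is therefore $2/9>1/5$, and the number of graphs is $9$, whereas $T=15/2$. The two kinds have weights $1/2$ and $1$, and the weighted proportion is $(3/2)/(15/2)=1/5$, in agreement with Theorem~\ref{bound}.

\subsection{The DSC local search}

The local search of DSC \cite[Algorithm 2]{he} scores a node set by the right-hand side of (\ref{main}). In each move it adds or removes one node so that the score strictly decreases, and it stops when none of its candidate moves does so. Its convergence \cite[Theorem 1]{he} was proved by noting that no node set is visited twice. For completeness, we apply the same descent argument to the scores.

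\begin{theorem}
The local search stops after fewer than $\binom{m+2}{2}$ moves.
\end{theorem}

\begin{proof}
The score is determined by $(E_{in},E_{out})$, a pair of nonnegative integers with sum at most $m$. There are $\binom{m+2}{2}$ such pairs, and none recurs because the score strictly decreases.
\end{proof}

The proof is unaffected if the search is stopped early, or if the score is replaced by an approximation computed from the same pair.

\section{Examples}

Table~\ref{values} illustrates the equality criterion for $m=14$ and $E_{in}=6$. Its last two rows are the two example subgraphs of \cite[Section 3.4]{he}. The exact values are obtained by summing, over $j\ge6$, the formula \cite[Equation (10)]{radicchi}
\[
 \Pr(X=j)=\binom{2m}{D_s}^{-1}
 \frac{m!\;2^{D_s-2j}}{j!\,(D_s-2j)!\,(m-D_s+j)!},
\]
which holds for $\max(0,D_s-m)\le j\le D_s/2$. This formula is used only for the table. As shown in Section 3.3, the bound is exact in the first two rows and strict in the others.

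\begin{table}[htbp]
\centering
\caption{The bound and the exact $p$-value for $m=14$, $E_{in}=6$}
\label{values}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccc}\hline
$E_{out}$ & $D_s$ & Bound (\ref{main}) & Exact $p$-value\\ \hline
0 & 12 & $9.87\times10^{-5}$ & $9.87\times10^{-5}$\\
1 & 13 & $1.28\times10^{-3}$ & $1.28\times10^{-3}$\\
2 & 14 & $8.98\times10^{-3}$ & $8.47\times10^{-3}$\\
5 & 17 & $0.611$ & $0.297$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

The $p$-value bound of He et al.\ is a union bound over sets of edge slots. From this viewpoint the formula needs no calculation, it is exact precisely when the events are disjoint, and the labeling of half-edges is irrelevant. The bound belongs to the configuration model and can fail when distinct multigraphs are sampled uniformly.

\end{document}
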